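# The Out-of-Sample Wedge of Empirical Risk Minimization for Linear Regression with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression with $p$ predictors is fitted to $T$ strongly mixing, possibly heavy-tailed observations and used to forecast the next $H$. The known oracle inequality for the conditional risk of these forecasts contains a "wedge" of order $p/H$. We determine the true cost of a short horizon. The squared distance between the least squares forecast and the best linear forecast is of order $p/T$ at every horizon, including $H=1$. Relative to the best linear rule given the observed past, we find the minimax regret and show that least squares attains it. Under geometric mixing the wedge closes once $H$ outgrows a power of $\log p$. Under mixing of order $l^{-r}$ it can remain of order one up to a horizon of order $p^{2/(2r+1)}$, where it falls abruptly to $p^{-1/(2r)}$.

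## 1 Introduction

Consider a stationary sequence $\{(Y_t,X_t')'\}$ with $Y_t\in\mathbb R$ and $X_t\in\mathbb R^p$, and forecasts of the form $\theta'X_t$. No model links $Y_t$ to $X_t$. The *unconditional oracle* $\theta^*$ minimizes $R(\theta)=\mathbb E(Y_t-\theta'X_t)^2$. The empirical risk minimizer (ERM) $\hat\theta$ is the least squares estimator computed from observations $1,\dots,T$.

A forecaster applies the fitted rule to the continuation of the same series. Writing $\mathbb E_T$ for expectation given observations $1,\dots,T$, the relevant criterion is the conditional out-of-sample risk
$$
R_H(\theta)=\mathbb E_T\Big[\frac1H\sum_{h=1}^H(Y_{T+h}-\theta'X_{T+h})^2\Big].
$$
Brownlees and Guðmundsson (2025), henceforth BG, prove under geometric strong mixing that, with high probability,
$$
R_H(\hat\theta)\le R(\theta^*)+C\,\frac{p\log T}{T}+C\,\frac{p\log T}{H}.\tag{1}
$$
The bound is informative only if the horizon is much longer than the number of predictors. BG describe the resulting gap as a wedge and attribute it to the fact that $R$ and $R_H$ have different minimizers.

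This raises the question of how large the wedge really is. Call a minimizer of $R_H$ a *conditional oracle*, and define the regret and the wedge by
$$
\operatorname{Reg}_H(\theta)=R_H(\theta)-\min_{\vartheta\in\mathbb R^p}R_H(\vartheta),\qquad W_H=\operatorname{Reg}_H(\theta^*).
$$
We ask how long the horizon must be for least squares to compete with each of the two oracles.

For the unconditional oracle, any horizon will do. We show that $(\hat\theta-\theta^*)'X_{T+h}$ is of order $\sqrt{p/T}$ for every $h\ge1$. Under a rotation-invariant moment condition, the two remainders in (1) can be replaced by $p/T+1/H$.

For the conditional oracle, the minimax regret is of order $p/T$ plus the worst-case wedge, and the ERM attains it. When the mixing coefficients decay like $l^{-r_\alpha}$, the worst-case wedge is as follows.

| Horizon | Order of the wedge |
|---|---|
| $H\le c\,p^{2/(2r_\alpha+1)}$ | $1$ |
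| $C\,p^{2/(2r_\alpha+1)}\le H\le p$ | $H^{-1}(p/H)^{1/(2r_\alpha)}$ |
| $H\ge p$ | $p/H^2$ |

When they decay like $\exp(-K_\alpha l^{r_\alpha})$, as in BG, the first two rows merge into $\min\{1,H^{-1}\log^{1/r_\alpha}(ep/H)\}$.

Three remarks delimit these results. First, they are stated at a fixed confidence level, and at that level the upper and lower bounds agree up to constants. Second, we locate the jump between the first two rows only up to a constant factor in $H$. Third, the lower bounds use stationary processes with Gaussian marginals, so the exponents do not come from heavy tails. They come from strong mixing: under absolute regularity the wedge is $O(1/H)$ in every dimension.

The paper draws on three lines of work. The first studies the unconditional risk of least squares, for independent data (Tsybakov, 2003; Lecué and Mendelson, 2016) and for absolutely regular data (Ziemann et al., 2023).

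The second studies forecasts of the realization used for estimation. Besides BG, it includes Ing and Wei (2003), who treat autoregressions with independent innovations and order below $\sqrt T$, and Kuznetsov and Mohri (2017), who work with stronger notions of mixing. Brownlees, Guðmundsson and Wang (2026) obtain one-step-ahead bounds for principal component regression. They assume that the second moments of the next observation do not depend on the past, which makes the wedge zero.

The third uses the stability of an estimator under deletion of a block of observations (Mohri and Rostamizadeh, 2010; Jiang et al., 2026). We borrow this idea and apply it at all dyadic scales at once.

Section 2 sets out the assumptions. Sections 3 and 4 treat the two oracles, Section 5 gives two complements, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Notation, Preliminaries and Assumptions

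We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|V\|_{L_s}=(\mathbb E\|V\|^s)^{1/s}$. The $\sigma$-algebra $\mathcal F_t$ is generated by observations $1,\dots,t$, and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$.

After removing redundant predictors, $\Sigma=\mathbb EX_tX_t'$ is nonsingular. Put
$$
Z_t=\Sigma^{-1/2}X_t,\qquad \epsilon_t=Y_t-\theta^{*\prime}X_t,\qquad U_t=\epsilon_tZ_t,
$$
so that $\mathbb EU_t=0$. The conditional moments over the forecast period are
$$
b=\frac1H\sum_{h=1}^H\mathbb E_TU_{T+h},\qquad \Gamma=\frac1H\sum_{h=1}^H\mathbb E_TZ_{T+h}Z_{T+h}' .
$$

**Lemma 1.** *Let $x=\Sigma^{1/2}(\theta-\theta^*)$. Then*

*(i) $R_H(\theta)-R_H(\theta^*)=x'\Gamma x-2b'x$;*

*(ii) $R_H$ attains its minimum, and $W_H=\sup_v (v'b)^2/v'\Gamma v\le R_H(\theta^*)$, where $0/0=0$;*

*(iii) $|R_H(\theta)-R_H(\theta^*)|\le W_H+2x'\Gamma x$.*

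**A.1 (Moments).** *For some $r_m>2$ and $K_m\ge1$, we have $\|\epsilon_t\|_{L_{r_m}}\le K_m$, $\|Z_t\|_{L_{r_m}}\le K_m\sqrt p$ and $\|U_t\|_{L_{r_m}}\le K_m\sqrt p$.*

By Hölder's inequality, the moment and eigenvalue conditions under which BG prove (1) imply A.1, with their moment exponent halved.

**A.2 (Dependence).** *Let $\alpha(l)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, where $A$ is determined by the observations up to time $0$ and $B$ by those from time $l$ on. Then $\alpha(l)\le a(l)$ for all $l\ge1$, where for some $K_\alpha>0$ either*

- *(G) $a(l)=\exp(-K_\alpha l^{r_\alpha})$ with $r_\alpha>0$, or*
- *(P) $a(l)=K_\alpha l^{-r_\alpha}$ with $r_\alpha>r_m/(r_m-2)$.*

Case (G) is the assumption of BG. In case (P) the restriction on $r_\alpha$ is the usual one for summable autocovariances. We set $r=r_\alpha$ in case (P) and $r=2r_m/(r_m-2)$ in case (G). In both cases
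$$
a(l)\le Cl^{-r}\qquad\text{and}\qquad \nu:=r(1-2/r_m)>1.
$$
The *critical horizon* is
$$
H_p=\log^{1/r_\alpha}(ep)\ \text{ in case (G)},\qquad H_p=p^{2/(2r_\alpha+1)}\ \text{ in case (P)}.
$$

**A.3 (Small-ball).** *For some $\kappa_1,\kappa_2>0$ and all unit vectors $v$, we have $\mathbb P(|v'Z_t|\ge\kappa_1)\ge\kappa_2$.*

This is the identification condition of Lecué and Mendelson (2016) and BG. We write $\kappa=\kappa_1^2\kappa_2/4$, which is at most $1/4$.

**A.4 (Number of Predictors).** *$p\sqrt{H_p}\,\log(T)/T\to0$ as $T\to\infty$.*

In case (G) this allows $p$ to be within a logarithmic factor of $T$, so it is weaker than the growth condition of BG. The bounds on the wedge do not use it.

The constants $c$ and $C$ depend only on the constants in A.1–A.3 and may change from line to line. The constant $C_\delta$ may also depend on a failure probability $\delta\in(0,1)$.

## 3 Performance Relative to the Unconditional Oracle

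**Theorem 1.** *Suppose A.1–A.4 hold, fix $\delta$, and let $T$ be sufficiently large.*

*(i) There is an event $\mathcal E\in\mathcal F_T$ with $\mathbb P(\mathcal E)\ge1-\delta$ such that*
$$
\sup_{h\ge1}\ \mathbb E\big[(\hat\theta'X_{T+h}-\theta^{*\prime}X_{T+h})^2\,1_{\mathcal E}\big]\le C_\delta\frac pT .
$$

*(ii) Suppose also that $\|v'U_t\|_{L_{r_m}}\le K_m$ for all unit vectors $v$. Then for each $H\ge1$, with probability at least $1-2\delta$,*
$$
|R_H(\hat\theta)-R_H(\theta^*)|\le C_\delta\Big(\frac pT+\sqrt{\frac p{TH}}\Big),\qquad
|R_H(\hat\theta)-R(\theta^*)|\le C_\delta\Big(\frac pT+\frac1H\Big).
$$

The last inequality is the counterpart of (1), and both of its terms are needed. For example, let $X_t$ and $\eta_t$ be independent i.i.d. standard normal sequences and put $Y_t=\eta_t(1+\frac12\operatorname{sign}\eta_{t-1})^{1/2}$. Then
$$
R_H(\hat\theta)-R(\theta^*)=\|\hat\theta\|^2+\frac{\operatorname{sign}Y_T}{2H}.
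$$
The term $1/H$ thus reflects predictable volatility.

Part (i) does not follow from a bound on $\Delta=\Sigma^{1/2}(\hat\theta-\theta^*)$ alone. At $H=1$ the norm of $\Gamma$ is of order $p$ even for a vector moving average, so $\|\Gamma\|\|\Delta\|^2$ is of order $p^2/T$. One must show that the next predictor vector does not point in the direction of the estimation error.

The proof writes $\Delta$ as a sum of increments, the $k$-th of which is known $2^k$ periods before time $T+1$. Recent increments may be aligned with $Z_{T+1}$, but they are small. Old increments are larger, but mixing limits their alignment. Bounding the increments requires bounds on earlier forecast errors, and this circular system turns out to be a contraction.

Let $S_n=\sum_{t=1}^nZ_tZ_t'$ and $\mathcal G=\{S_{\lfloor T/2\rfloor}\succeq(\kappa T/16)I\}$. The theorem rests on two propositions.

**Proposition 1.** *Under A.2–A.4, $\mathbb P(\mathcal G)\to1$.*

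**Proposition 2.** *Suppose A.1 and A.2 hold and $p\log(T)/T\to0$. For all large $T$ there is an event $\mathcal E\in\mathcal F_T$ with $\mathcal E\subset\mathcal G$ and $\mathbb P(\mathcal G\setminus\mathcal E)\le\delta$ that has the following property. For every random vector $V$ determined by the observations after time $T$,*
$$
\|V'\Delta\,1_{\mathcal E}\|_{L_2}\le C_\delta\Big(\sqrt{\frac pT}\,\|\mathbb EVV'\|^{1/2}+\frac{\sqrt p}{T}\|V\|_{L_{r_m}}\Big).
$$

Proposition 1 is a blocking argument, and we make no claim that its range of $p$ is optimal. Any other proof that $\mathbb P(\mathcal G)\to1$ can be substituted for it.

## 4 Performance Relative to the Conditional Oracle

For $H\le p$ let $L=\log^{1/r_\alpha}(ep/H)$ in case (G) and $L=(p/H)^{1/(2r_\alpha)}$ in case (P). Up to constants, $L$ is the lag at which $a$ falls to $\sqrt{H/p}$. Define
$$
\omega(p,H)=\begin{cases}\min\{1,L/H\},&H\le p,\\ p/H^2,&H>p.\end{cases}
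$$

**Theorem 2.** *Suppose A.1–A.3 hold and fix $\delta$. For all $p$, $T$ and $H$, with probability at least $1-\delta$,*
$$
W_H\le C_\delta\quad\text{in general},\qquad W_H\le C_\delta\,\omega(p,H)\quad\text{if }H\ge C_\delta H_p .
$$
*If A.4 also holds and $T$ is sufficiently large, the same bounds hold for $\operatorname{Reg}_H(\hat\theta)$ after adding $C_\delta\,p/T$.*

In case (G), $\omega$ is bounded away from zero for $H\le C_\delta H_p$, so the second bound holds at every horizon. Since $\omega\le Cp/H^2$, a horizon of $\sqrt T$ then suffices for regret of order $p/T$. By comparison, the two remainders in (1) balance only when $H$ is of order $T$.

For the converse, let $\mathcal P$ be the class of stationary processes that satisfy A.2 and have $(\epsilon_t,X_t')'\sim N(0,I_{p+1})$. These processes satisfy A.1 and A.3 with constants depending only on $r_m$. We assume $a(1)\ge1/4$, which means that A.2 places no restriction on lag one.

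**Theorem 3.** *Suppose $a(1)\ge1/4$. There are $c>0$ and $p_0$ such that the following holds for all $T\ge p\ge p_0$ and $H\ge1$. For every estimator $\tilde\theta$ based on observations $1,\dots,T$, there is a process in $\mathcal P$ under which*
$$
\operatorname{Reg}_H(\tilde\theta)\ge c\Big(\frac pT+\omega(p,H)+1\{H\le cH_p\}\Big)
$$
*with probability at least $1/10$. The same statement holds for $W_H$ without the term $p/T$.*

Thus the wedge cannot be avoided by any method, and the ERM is minimax optimal up to constants.

Two mechanisms lie behind the rates. The past may predict the covariance between forecast errors and predictors, and this produces $\omega$. It may also reveal a hyperplane that contains all of the next $H$ observations, in which case the conditional oracle forecasts without error.

Revealing such a hyperplane creates dependence of only about $\sqrt H/p$. It is therefore possible as long as $a(H)\gtrsim\sqrt H/p$, that is, up to the critical horizon. Beyond that horizon $\Gamma$ is bounded below and the second mechanism disappears. In case (P) the wedge then drops from order one to $\omega(p,H_p)=p^{-1/(2r_\alpha)}$.

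## 5 Additional Results

**The original setting.** The extra moment condition in Theorem 1(ii) can be dropped at a logarithmic cost. The following result applies whenever Theorem 3 of BG does.

**Corollary 1.** *Suppose A.1–A.4 hold in case (G). For all large $T$ and each $H\ge1$, with probability at least $1-\delta$,*
$$
|R_H(\hat\theta)-R(\theta^*)|\le C_\delta\Big(\frac pT+\frac{\log^{1/r_\alpha}(e+p/H)}{H}\Big).
$$

**Absolute regularity.** Let $\beta(l)$ be the total variation distance between the joint law of the past and the future at lag $l$ and the product of their laws. If A.2 is strengthened to a bound on $\beta$, there is no critical horizon.

**Proposition 3.** *Suppose A.1 and A.3 hold and $\beta(l)\le a(l)$, with $a$ as in A.2. For all $p$, $T$ and $H$, with probability at least $1-\delta$,*
$$
W_H\le C_\delta\min\{1/H,\ p/H^2\}.
$$

## 6 Conclusion

The gap in (1) combines three effects. Estimation costs $p/T$ at every horizon, predictable volatility costs $1/H$, and the difference between the two oracles costs $W_H$. We have found the worst-case order of $W_H$ and shown that no estimator avoids it. We leave open the behavior within a constant factor of the critical horizon and the case of mixing coefficients that are not summable.

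## A Proofs

**Proof of Lemma 1.** Part (i) follows by expanding the square. By the conditional Cauchy–Schwarz inequality, $(v'b)^2\le R_H(\theta^*)\,v'\Gamma v$ for all $v$. Hence $b$ lies in the range of $\Gamma$, and the minimum is attained. Minimizing along each line through the origin gives (ii). Finally, $2|b'x|\le2(W_H\,x'\Gamma x)^{1/2}\le W_H+x'\Gamma x$, which gives (iii). ∎

**Proof of Theorem 1.** Take the event $\mathcal E$ of Proposition 2 at level $\delta/2$. By Proposition 1, $\mathbb P(\mathcal E)\ge1-\delta$ for large $T$. The choice $V=Z_{T+h}$ gives (i), because $\mathbb EVV'=I$, $\|V\|_{L_{r_m}}\le K_m\sqrt p$ and $p\le T$. Averaging over $h$ yields
$$
\mathbb E[\Delta'\Gamma\Delta\,1_{\mathcal E}]\le C_\delta\,p/T.\tag{2}
$$

For (ii), take $V=H^{-1}\sum_{h\le H}U_{T+h}$. Then $\|V\|_{L_{r_m}}\le K_m\sqrt p$. The covariance inequality (B.1), applied to the scalars $v'U_t$, gives $\|\mathbb EVV'\|\le C/H$. Since $b'\Delta=\mathbb E_T(V'\Delta)$, Proposition 2 gives
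$$
\mathbb E\big[|b'\Delta|\,1_{\mathcal E}\big]\le C_\delta\big(\sqrt{p/(TH)}+p/T\big).
$$
Moreover, Lemma B.1(i) with $s=r_m/2$ gives
$$
\mathbb E|R_H(\theta^*)-R(\theta^*)|\le\frac CH\sum_{h\ge1}h^{-\nu}\le\frac CH.\tag{3}
$$
The claims follow from Lemma 1(i), Markov's inequality and $2\sqrt{p/(TH)}\le p/T+1/H$. ∎

**Proof of Proposition 1.** Fix $\delta$, let $n=\lceil C_\delta H_p\rceil$ be as in Lemma B.2, and put $N=\lfloor T/(4n)\rfloor$. For large $T$ we have $nN\ge T/8$. For $i\le N$, let $M_i$ be the matrix of that lemma for $s=2n(i-1)$, and let $\bar M_i=\mathbb E_{2n(i-1)}M_i$.

Then $S_{\lfloor T/2\rfloor}\succeq\sum_iM_i$ and $\|M_i\|\le B:=C_\delta\,p\sqrt{H_p}$. By Lemma B.2 and Markov's inequality, with probability at least $1-\delta$,
$$
\kappa nN\,I\preceq\sum_i\bar M_i\preceq2nN\,I.
$$

We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). It concerns a sum of symmetric $p\times p$ martingale differences whose eigenvalues are at most $B$. The probability that the sum has an eigenvalue at least $x$, while the sum of the conditional second moments has norm at most $\sigma^2$, is at most $p\exp\{-x^2/(2\sigma^2+2Bx/3)\}$.

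The differences $\bar M_i-M_i$ have conditional second moments at most $B\bar M_i$. Taking $x=\kappa nN/2$ and $\sigma^2=2BnN$ gives
$$
\mathbb P(\mathcal G^c)\le\delta+p\exp(-cT/B).
$$
The last term vanishes by A.4, and $\delta$ is arbitrary. ∎

**Proof of Proposition 2.** Let $c_0=\kappa/16$, $\gamma=(1+\nu)/2$ and $w_k=2^{\gamma k/2}$, so that $1<\gamma<\nu$. Fix $\eta\in(0,1)$ and let $J$ be the smallest integer with $w_J\ge\eta\sqrt T$. For large $T$,
$$
1\le J\le C\log T,\qquad 2^J\le T/2,\qquad \sum_{k=0}^Jw_k\le C\eta\sqrt T.
$$

*Step 1: dyadic increments.* Put $n_k=T+1-2^k$ and $\Delta_n=S_n^{+}\sum_{t=1}^nU_t$, where $S_n^+$ is the generalized inverse. Define
$$
D_k=\Delta_{n_k}-\Delta_{n_{k+1}}\quad(0\le k<J),\qquad D_J=\Delta_{n_J}.
$$
Let $e_k=D_k/\|D_k\|$, with $e_k=0$ if $D_k=0$. This vector is $\mathcal F_{n_k}$-measurable. On $\mathcal G$ we have $S_{n_k}\succeq c_0TI$ for all $k\le J$, and $\Delta=\sum_kD_k$.

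For $j<J$, let $I_j=\{n_{j+1}+1,\dots,n_j\}$ and $P_j=\sum_{t\in I_j}Z_tZ_t'$. The set $I_j$ has $2^j$ elements. On $\mathcal G$ the normal equations give
$$
S_{n_j}D_j=\sum_{t\in I_j}U_t-P_j\sum_{k>j}D_k .
$$
Since $P_j\preceq S_{n_j}$, we have $\|S_{n_j}^{-1}P_jx\|\le(c_0T)^{-1/2}(x'P_jx)^{1/2}$ for every $x$. Set $I_J=\{1,\dots,n_J\}$ and
$$
\Lambda=\max_{k\le J}\frac{\|D_k\|}{w_k},\qquad
A_j=\frac{\|\sum_{t\in I_j}U_t\|}{c_0Tw_j},\qquad
Q_j=\sum_{k>j}\frac{w_k}{w_j}\,(e_k'P_je_k)^{1/2}.
$$
On $\mathcal G$ it follows that
$$
\Lambda\le\max_{j\le J}A_j+\Lambda\,(c_0T)^{-1/2}\max_{j<J}Q_j.\tag{4}
$$

*Step 2: contraction.* For $t\in I_j$ and $k>j$, Lemma B.1(iii) gives $\mathbb E(e_k'Z_t)^2\le1+Cp(t-n_k)^{-\nu}$. If $k\ge j+2$, then $t-n_k\ge2^{k-1}$. Therefore
$$
\mathbb E\,e_{j+1}'P_je_{j+1}\le2^j+Cp,\qquad \mathbb E\,e_k'P_je_k\le2^j(1+Cp\,2^{-\nu k})\quad(k\ge j+2).
$$
Minkowski's inequality and $1<\gamma<\nu$ give
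$$
\|Q_j\|_{L_2}\le C\sqrt p+C\,2^{-(\gamma-1)j/2}\,\eta\sqrt T .
$$
Hence $\mathbb E\max_jQ_j^2\le C(p\log T+\eta^2T)$, where $C$ does not depend on $\eta$. Choose $\eta$ small in terms of $\delta$, and then take $T$ large. With probability at least $1-\delta/2$ we then have $\max_jQ_j\le\sqrt{c_0T}/2$.

By Lemma B.1(ii),
$$
\mathbb E\max_jA_j^2\le\frac{Cp}{T^2}\Big(\sum_{j<J}2^{(1-\gamma)j}+\eta^{-2}\Big)\le\frac{C_\delta\,p}{T^2}.
$$
By (4) and Markov's inequality, the event $\mathcal E=\mathcal G\cap\{\Lambda\le C_\delta\sqrt p/T\}$ satisfies $\mathbb P(\mathcal G\setminus\mathcal E)\le\delta$.

*Step 3: conclusion.* The lag between $e_k$ and $V$ is at least $2^k$. By Lemma B.1(iii),
$$
\|V'\Delta1_{\mathcal E}\|_{L_2}\le\frac{C_\delta\sqrt p}{T}\sum_{k\le J}w_k\|V'e_k\|_{L_2}
\le\frac{C_\delta\sqrt p}{T}\sum_{k\le J}w_k\Big(\|\mathbb EVV'\|^{1/2}+2^{-\nu k/2}\|V\|_{L_{r_m}}\Big).
$$
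The claim follows from $\sum_kw_k\le C\sqrt T$ and $\sum_kw_k2^{-\nu k/2}\le C$. ∎

**Proof of Theorem 2.** The general bound follows from $\mathbb EW_H\le\mathbb E\epsilon_t^2\le K_m^2$. The statement on the ERM follows from the bounds on $W_H$, from (2), and from $\operatorname{Reg}_H(\hat\theta)\le2W_H+2\Delta'\Gamma\Delta$.

Let $H\ge C_\delta H_p$. Apply Lemma B.2 with $s=T$ and $n=\lfloor H/2\rfloor$. By Markov's inequality, the event $\mathcal H=\{\Gamma\succeq(\kappa/3)I\}$ has probability at least $1-\delta/2$. It therefore suffices to prove that $\mathbb E[\sqrt{W_H}\,1_{\mathcal H}]$ is at most $C\sqrt p/H$ when $H>p$, and at most $C\sqrt{L/H}$ when $H\le p$.

On $\mathcal H$ we have $W_H\le3\|b\|^2/\kappa$, and Lemma B.1(i) gives
$$
\mathbb E\|b\|\le\frac{C\sqrt p}{H}\sum_{h\ge1}a(h)^{1-1/r_m}\le\frac{C\sqrt p}{H}.\tag{5}
$$
This settles the case $H>p$.

Now let $H\le p$, and put $l_0=\lceil CL\rceil$ with $C$ large. Then
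$$
a(2^kl_0)\le C\sqrt{H/p}\;2^{-kr}\qquad(k\ge0).\tag{6}
$$
In case (P) this is immediate. In case (G) it follows from $a(2^kl_0)\le\{a(l_0)a(2^k)\}^{1/2}$ and $a(l_0)\le H/p$.

Partition $\{1,\dots,H\}$ into $I_{-1}=\{h<l_0\}$ and $I_k=\{2^kl_0\le h<2^{k+1}l_0\}$ for $k\ge0$. Put $V_k=\sum_{h\in I_k}U_{T+h}$. Let $\mathcal A_{-1}$ be the sure event, and for $k\ge0$ let
$$
\mathcal A_k=\{\|V_k\|^2>p\,l_0\,2^{k(1+r)}\}.
$$
Lemma B.1(ii) gives $\mathbb P(\mathcal A_k)\le C2^{-kr}$. Since $\mathbb EV_k=0$, we can write $Hb=b_1+b_2-\mathbb Eb_2$, where
$$
b_1=\sum_{k\ge0}(\mathbb E_T-\mathbb E)\big(V_k1_{\mathcal A_k^c}\big),\qquad b_2=\sum_{k\ge-1}\mathbb E_T\big(V_k1_{\mathcal A_k}\big).
$$
Lemma B.1(i) with $s=\infty$, together with (6) and $r>1$, gives
$$
\mathbb E\|b_1\|\le C\sqrt{Hl_0}\sum_{k\ge0}2^{k(1-r)/2}\le C\sqrt{Hl_0}.
$$

We bound $b_2$ in terms of $\Gamma$ itself. Let $N=\sum_{k\ge-1}\sum_{h\in I_k}\epsilon_{T+h}^21_{\mathcal A_k}$. Hölder's inequality gives
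$$
\mathbb EN\le Cl_0\Big(1+\sum_{k\ge0}2^{k(1-\nu)}\Big)\le Cl_0.
$$
By the Cauchy–Schwarz inequality, for all $v$,
$$
(v'b_2)^2\le H\,v'\Gamma v\;\mathbb E_TN,\qquad (v'\mathbb Eb_2)^2\le H\|v\|^2\,\mathbb EN.
$$
Lemma 1(ii) now shows that, on $\mathcal H$,
$$
H\sqrt{W_H}\le C\big(\|b_1\|+\sqrt{H\,\mathbb E_TN}+\sqrt{H\,\mathbb EN}\big).
$$
The right side has expectation at most $C\sqrt{HL}$, as required. ∎

**Proof of Theorem 3.** Let $\xi_t=(\epsilon_t,G_t')'$ be i.i.d. $N(0,I_p)$, with $G_t\in\mathbb R^{p-1}$. Let $n$ be even with $2\le n\le T/2$.

A *signal* is a random vector $u$ drawn from a conditional law given $\xi_1,\dots,\xi_n$. We say that it has *strength* at most $\rho$ if, for every $0\le k<n$, the maximal correlation between $u$ and $(\xi_{k+1},\dots,\xi_n)$ given $\xi_1,\dots,\xi_k$ is at most $\rho$. Equivalently, under that conditional law,
$$
\operatorname{Var}(\mathbb E[F\mid u])\le\rho^2\operatorname{Var}(F)\tag{7}
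$$
for all square-integrable $F=F(\xi_{k+1},\dots,\xi_n)$.

Steps 1–3 embed an arbitrary signal in a stationary process. Steps 4 and 5 choose the signal.

*Step 1: construction.* Let $B_s$ be i.i.d. Bernoulli$(1/n)$ marks. Call $s$ *active* if $B_s=1$ and $B_{s+1}=\dots=B_{s+n-1}=0$. The windows $\{s+1,\dots,s+n\}$ of active times are disjoint. For each active $s$, draw a signal $u_s$ from $\xi_{s+1},\dots,\xi_{s+n}$.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\phi$ be a Borel injection of the signal space into $\mathbb T\setminus\{0\}$. The *message* at time $s$ is $m_s=\phi(u_s)$ if $s$ is active, and $m_s=0$ otherwise.

We release the messages by additive secret sharing, a standard cryptographic device (cf. Shamir, 1979). Fix a *key* $z\in\mathbb T^{N}$ with $N=100T^2$, and draw i.i.d. uniform labels $\iota_s\in\{1,\dots,N\}$. Independently for each $s$, draw *shares* $\sigma_{s,s-n},\dots,\sigma_{s,s}\in\mathbb T$ uniformly subject to
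$$
\sum_{t=s-n}^s\sigma_{s,t}=m_s+z_{\iota_s}.
$$
If one share of a message is omitted, its other shares are i.i.d. uniform and independent of all the remaining variables.

Let $\psi$ be an isomorphism, modulo null sets, from the uniform law on $\{1,\dots,N\}\times\mathbb T^{n+1}$ to the law of $|N(0,1)|$. With independent fair signs, define
$$
\zeta_t=\pm\,\psi(\iota_t,\sigma_{t,t},\sigma_{t+1,t},\dots,\sigma_{t+n,t}),\qquad Y_t=\epsilon_t,\qquad X_t=(G_t',\zeta_t)'.
$$
For every key this process is stationary, $(Y_t,X_t')'\sim N(0,I_{p+1})$, and $\theta^*=0$. Because of the signs, a nonzero coefficient on $\zeta_t$ cannot reduce $R_H$. We therefore discard that coordinate from $\theta$, $b$ and $\Gamma$.

*Step 2: mixing.* Let $l\ge2$. Each message with $1\le s<l+n$ has a share dated in $\{1,\dots,l-1\}$, so its shares outside that gap are independent noise. Apart from independent noise, the past is then a function of $(\xi_s,m_s)_{s\le0}$. Likewise, the future is a function of $(\xi_t)_{t\ge l}$ and $(m_s)_{s\ge l+n}$. The two involve disjoint sets of marks, and they are independent if $l>n$.

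For $l\le n$, condition on the marks up to time $n-1$, on $(\xi_t)_{t\le0}$, on $(m_s)_{s\le-n}$, and on the noise in the past. All of these are jointly independent of the future. What remains of the past is at most one signal $u_s$, with $-n<s\le0$. It depends on the future only through $\xi_1,\dots,\xi_{s+n}$.

The conditional covariance of a past indicator and a future indicator is therefore at most $\rho/4$ in absolute value. Averaging gives $\alpha(l)\le\rho/4$. Since $\alpha(1)\le1/4$ always, the process belongs to $\mathcal P$ whenever $\rho\le a(n)$.

*Step 3: no estimator can use the signal.* Let $\mathcal A$ be the event that some $s\in(T-n/2,T]$ is active. Then
$$
\mathbb P(\mathcal A)=\tfrac12(1-1/n)^{n-1}\ge1/(2e).
$$
For a fixed key, $\mathcal F_T$ is generated by $\xi_1,\dots,\xi_T$, the messages $m_{n+1},\dots,m_T$ and independent noise. On $\mathcal A$, the law of $(\xi_t)_{t>T}$ given $\mathcal F_T$ is thus its law given $s$, $u_s$ and $\xi_{s+1},\dots,\xi_T$. The window contains $j=s+n-T>n/2$ future dates.

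Now draw the key uniformly at random. With probability at least $0.99$ the labels $\iota_1,\dots,\iota_T$ are distinct. Given distinct labels, all shares dated $1,\dots,T$ are i.i.d. uniform and independent of the $\xi_t$, the marks and the signals.

Work on $\mathcal A$ with distinct labels, and condition on the sample and the marks. This fixes the unit direction $v$ of $\tilde\theta$, chosen arbitrarily if $\tilde\theta=0$. The signal $u_s$ and the future $\xi_t$ retain their joint law given $\xi_{s+1},\dots,\xi_T$.

Put $\tau=n\rho^2/H^2$. By (7), $v'b$ has mean $0$ and variance at most $\tau$, while $v'\Gamma v$ has mean $1$ and variance at most $2\tau$. By Chebyshev's inequality, with conditional probability at least $0.99-8\tau$,
$$
\operatorname{Reg}_H(\tilde\theta)\ge W_H-\frac{(v'b)^2}{v'\Gamma v}\ge W_H-200\,\tau.\tag{8}
$$

*Step 4: short horizons.* Let $H\le cH_p$ and $n=2H$. Take $u$ uniform among the unit vectors orthogonal to $\xi_1,\dots,\xi_n$. By Lemma B.3 its strength is at most $\rho=2\sqrt n/p$. For small $c$ and large $p$ we have $n\le p/2$ and $\rho\le a(n)$. Also $\tau=16/p^2$.

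On $\mathcal A$ the window covers the whole forecast period. The first coordinate of $u_s$ is almost surely nonzero. The equation $u_s'\xi_t=0$ therefore expresses $Y_t$ as a known linear function of $G_t$, so $\min R_H=0$ and $W_H=R_H(0)$. By (7), $R_H(0)$ has conditional mean $1$ and variance at most $2\tau$. Hence $W_H\ge1/2$ with conditional probability at least $1-8\tau$.

*Step 5: the rate $\omega$.* If $H\le p$, let $n$ be the largest positive even integer with $n\le2H$ and $a(n)^2\ge H/p$. If there is no such integer, or if $H>p$, let $n=2$. Put $\rho^2=\min\{1,H/p,a(n)^2\}$.

In the first case $\rho^2=H/p$ and $n\ge c\min\{H,L\}$. In the other cases $\rho\ge c$ and $\omega\le Cp/H^2$. So in all cases
$$
p\tau\ge c\,\omega(p,H),\qquad \tau\le2/p,\qquad n\le C\sqrt p .
$$

The vectors $g_t=\operatorname{sign}(\epsilon_t)G_t$ are i.i.d. standard normal and independent of $(\epsilon_t)$. With an independent standard normal vector $g$, take
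$$
u=\rho\,n^{-1/2}\sum_{t=1}^ng_t+g.
$$
For jointly Gaussian vectors, the maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). The strength of this signal is therefore at most $\rho$.

On $\mathcal A$, given $\mathcal F_T$, the $j$ future vectors $g_t$ in the window have covariance at most $I$ and a common mean $\mu$. Given $s$ and $\xi_1,\dots,\xi_T$,
$$
n\|\mu\|^2\sim\frac{\rho^2\,\chi^2_{p-1}}{1+\rho^2j/n}.
$$
With probability tending to one as $p\to\infty$, this lies between $\rho^2p/4$ and $2\rho^2p\le2H$.

We have $\epsilon_tG_t=|\epsilon_t|g_t$ and $G_tG_t'=g_tg_t'$, and at least $n/2$ forecast dates lie in the window. For $w=\mu/\|\mu\|$ this gives
$$
w'b\ge\sqrt{\frac2\pi}\;\frac{n\|\mu\|}{2H},\qquad w'\Gamma w\le1+\frac{n\|\mu\|^2}{H}\le3.
$$
By Lemma 1(ii), $W_H\ge p\tau/80\ge c\,\omega(p,H)$.

*Step 6: conclusion.* In both Step 4 and Step 5, for large $p$, the term $200\tau$ in (8) is at most half the lower bound on $W_H$. The events involved hold jointly with probability greater than $1/10$ when the key is random, and hence for some fixed key. This proves the bounds without the term $p/T$.

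That term is classical. Take i.i.d. data in $\mathcal P$, for which the regret is $\|\tilde\theta-\theta^*\|^2$, and draw $\theta^*\sim N(0,I/T)$. The posterior is Gaussian with covariance $(TI+S_T)^{-1}$. With probability at least $1/2$ we have $\operatorname{tr}S_T\le2Tp$, and then at least $p/2$ eigenvalues of this covariance are at least $1/(5T)$. By Anderson's inequality, the regret then stochastically dominates $\chi^2_{\lceil p/2\rceil}/(5T)$.

Choosing the example that corresponds to the largest of the three terms completes the proof. ∎

**Proof of Corollary 1.** Combine Lemma 1(iii) with (2), (3) and Theorem 2. None of these uses the extra condition of Theorem 1(ii). ∎

**Proof of Proposition 3.** For $H\le C_\delta$ the claim follows from $\mathbb EW_H\le K_m^2$, so we may take $H$ large. By Berbee's (1979) coupling, on an enlarged probability space each $(\epsilon_{T+h},Z_{T+h})$ has a copy $(\epsilon_h^*,Z_h^*)$ that is independent of $\mathcal F_T$. The two differ on an event $\mathcal A_h$ of probability at most $\beta(h)$.

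By A.3, $\mathbb E_T(v'Z_{T+h})^2\ge\kappa_1^2\{\kappa_2-\mathbb P(\mathcal A_h\mid\mathcal F_T)\}$ for all unit $v$. Hence $\Gamma\succeq2\kappa I$ with probability at least $1-C/H$. Together with (5), this gives the bound $p/H^2$.

Next, $\mathbb E_TU_{T+h}=\mathbb E_T[(U_{T+h}-\epsilon_h^*Z_h^*)1_{\mathcal A_h}]$. Let $N=\sum_h(\epsilon_{T+h}^2+\epsilon_h^{*2})1_{\mathcal A_h}$, so that $\mathbb EN\le C\sum_hh^{-\nu}\le C$. The Cauchy–Schwarz inequality gives
$$
|v'b|\le\big(\sqrt{v'\Gamma v}+\|v\|\big)\sqrt{\mathbb E_TN/H}.
$$
Lemma 1(ii) and Markov's inequality now give the bound $1/H$. ∎

## B Auxiliary Results

We use the covariance inequality of Dehling and Philipp (1982, Lemma 2.2). Let $A$ and $B$ take values in a separable Hilbert space. Suppose $A$ is determined by the observations up to time $t$, and $B$ by those from time $t+l$ on. For $s,s'\in(1,\infty]$ with $1/s+1/s'<1$,
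$$
|\mathbb E\langle A,B\rangle-\langle\mathbb EA,\mathbb EB\rangle|\le15\,\alpha(l)^{1-1/s-1/s'}\|A\|_{L_{s'}}\|B\|_{L_s}.\tag{B.1}
$$
The constant does not depend on the dimension.

**Lemma B.1.** *Suppose A.1 and A.2 hold. Let $B$ and $V$ be determined by the observations from time $t+l$ on, with $B$ Hilbert-valued and $V\in\mathbb R^p$. Then*

*(i) $\mathbb E\|\mathbb E_tB-\mathbb EB\|\le15\,a(l)^{1-1/s}\|B\|_{L_s}$ for $s\in(1,\infty]$;*

*(ii) $\mathbb E\|\sum_{i\in I}U_i\|^2\le Cp|I|$ for every finite set $I$ of dates;*

*(iii) $\mathbb E(e'V)^2\le\|\mathbb EVV'\|+Cl^{-\nu}\|V\|_{L_{r_m}}^2$ for every $\mathcal F_t$-measurable $e$ with $\|e\|\le1$.*

*Only part (ii) uses A.1.*

*Proof.* For (i), take $A$ in (B.1) to be the unit vector in the direction of $\mathbb E_tB-\mathbb EB$. For (ii), use $|\mathbb EU_i'U_{i+l}|\le Cp\,l^{-\nu}$. For (iii), apply (B.1) to $ee'$ and $VV'$ with the Frobenius inner product, $s'=\infty$ and $s=r_m/2$. The product of the means is at most $\|\mathbb EVV'\|$ because $\operatorname{tr}\mathbb Eee'\le1$. ∎

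**Lemma B.2.** *Suppose A.2 and A.3 hold, and let $n\ge C_\delta H_p$ and $s\ge0$. There is a random matrix $M$, determined by $Z_{s+n+1},\dots,Z_{s+2n}$, such that*
$$
0\preceq M\preceq\sum_{t=s+n+1}^{s+2n}Z_tZ_t',\qquad\|M\|\le n+Cp\sqrt n,
$$
$$
2\kappa nI\preceq\mathbb EM\preceq nI,\qquad\mathbb E\|\mathbb E_sM-\mathbb EM\|\le\delta\kappa n .
$$

*Proof.* Let $S=\sum_tZ_tZ_t'\,1\{\|Z_t\|^2\le4p/\kappa_2\}$, with the sum taken over the stated range. Each truncation occurs with probability at most $\kappa_2/4$. By (B.1) and the summability of $a$, we have $\mathbb E\|S-\mathbb ES\|_F^2\le Cnp^2$.

For a suitable $C$, the event $\mathcal K=\{\|S-\mathbb ES\|_F\le Cp\sqrt n\}$ thus has probability at least $1-\kappa_2/4$. Put $M=S1_{\mathcal K}$. The first line of the lemma and the upper bound on $\mathbb EM$ follow from $\mathbb ES\preceq nI$. For unit $v$, A.3 gives
$$
v'\mathbb EMv\ge n\kappa_1^2(\kappa_2-\kappa_2/4-\kappa_2/4)=2\kappa n.
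$$

Finally, write $M=(S-\mathbb ES)1_{\mathcal K}+(\mathbb ES)1_{\mathcal K}$. Apply Lemma B.1(i) with bounded $B$, first to $(S-\mathbb ES)1_{\mathcal K}$ in the Frobenius norm and then to the scalar $1_{\mathcal K}$. This gives
$$
\mathbb E\|\mathbb E_sM-\mathbb EM\|\le Ca(n)(p\sqrt n+n).
$$
By the definition of $H_p$, the right side is at most $\delta\kappa n$ once $n\ge C_\delta H_p$. ∎

The last lemma is a classical computation for the spherical Radon transform. The weak dependence between a vector and a subspace orthogonal to it is also central to Klartag and Regev (2011).

**Lemma B.3.** *Let $n\le p/2$, and let $u$ be uniform among the unit vectors orthogonal to i.i.d. $N(0,I_p)$ vectors $\xi_1,\dots,\xi_n$. Then $u$ has strength at most $2\sqrt n/p$.*

*Proof.* Condition on $\xi_1,\dots,\xi_k$ and work in their orthogonal complement, which has dimension $D=p-k$. The vector $u$ is uniform on the sphere of a uniformly random subspace $E$ of dimension $d=p-n$. It depends on the remaining $m=n-k$ observations only through $E$.

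Let $\tilde u$ be a conditionally independent copy of $u$ given $E$. The squared maximal correlation is the norm of $f\mapsto\mathbb E[f(\tilde u)\mid u]$ on mean-zero functions. By the Funk–Hecke formula, this operator acts on spherical harmonics of degree $i$ as multiplication by $\lambda_i=\mathbb EP_i(u'\tilde u)$. Here $P_i$ is the Gegenbauer polynomial for dimension $D$, normalized by $P_i(1)=1$.

For odd $i$, symmetry gives $\lambda_i=0$. For even degrees,
$$
P_{2j}(x)={}_2F_1\big(-j,\ j+\tfrac D2-1;\ \tfrac{D-1}2;\ 1-x^2\big),\qquad 1-(u'\tilde u)^2\sim\mathrm{Beta}\big(\tfrac{d-1}2,\tfrac12\big).
$$
Integrate term by term and apply the Pfaff–Saalschütz identity (Andrews, Askey and Roy, 1999, Theorem 2.2.6). With $(x)_j$ denoting the rising factorial,
$$
\lambda_{2j}={}_3F_2\big(-j,\ j+\tfrac D2-1,\ \tfrac{d-1}2;\ \tfrac{D-1}2,\ \tfrac d2;\ 1\big)=\frac{(1/2)_j\,(m/2)_j}{((D-1)/2)_j\,(d/2)_j}.
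$$
Since $m\le d$, this is nonincreasing in $j$. The squared maximal correlation is therefore
$$
\lambda_2=\frac{m}{(D-1)d}\le\frac{n}{(p-n)^2}\le\frac{4n}{p^2}.\qquad∎
$$
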